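# Minimum Mean Difference Combinatorial Problems: the Variance Is Exceptional

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a family of equal-sized subsets of an $n$-element set with integer costs, over which linear objectives can be minimized in polynomial time. For a fixed rational $q>0$, we seek a member minimizing the mean $q$-th power of the pairwise differences of its costs. Katoh gave a fully polynomial time approximation scheme for $q=2$, the variance. We show that, unless P = NP, no other exponent admits such a general result.

For $q<2$, which includes Gini's mean difference, relative error $\epsilon$ is attained with $n\,2^{O(\epsilon^{-1/(1+q)})}$ linear minimizations. The exponent is optimal in the oracle model. For $q>2$ we identify the exact threshold $\rho_q>1$: every larger ratio is attainable in polynomial time, and every smaller one is NP-hard for some class of families. We prove that $\rho_4=4/3$ and $\rho_q=\Theta(\sqrt q)$.

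## 1. Introduction

Katoh [9] studied how to choose a feasible set whose costs are as nearly equal as possible. The data are a set $E$ of $n$ elements, an integer cost $c_j$ for each $j\in E$, and a nonempty family $F$ of subsets of $E$ with the following properties.

**(A1)** All members of $F$ have the same size $p\ge2$.

**(A2)** $F$ has a description of polynomial length, from which one can decide in polynomial time whether a given $E'\subseteq E$ contains a member of $F$.

**(A3)** For any rational weights, a lightest member of $F$ inside $E'$, if there is one, can be found in polynomial time.

A use of (A2) or (A3) will be termed a *call*. In [9], $p$ is also a function of $n$. This can be arranged in our constructions by adding unused elements.

Under these assumptions, Katoh obtained a fully polynomial time approximation scheme (FPAS) for minimizing the variance of the chosen costs. Earlier, Martello et al. [13] had minimized their range in polynomial time. The two criteria belong to one scale of problems:

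$$P_q:\quad \underset{S\in F}{\text{minimize}}\ \ D(S)\equiv\frac1{p^2}\sum_{i,j\in S}|c_i-c_j|^q. \tag{1}$$

For $q=2$ this is twice the variance, and $D(S)^{1/q}$ tends to the range as $q\to\infty$. For $q=1$ it is Gini's mean difference, through which [9, Lemma 4.4] compares the variance with the range.

Our aim is to determine what becomes of Katoh's theorem at the other exponents. The answer is as follows.

* **$0<q<2$.** Relative error $\epsilon$ is attained with $n\,2^{O(\epsilon^{-1/(1+q)})}$ calls (Theorem 3.1). An algorithm that sees $F$ only through calls needs $2^{\Omega(\epsilon^{-1/(1+q)})}$ of them (Theorem 4.1). For bipartite perfect matchings there is no FPAS unless P = NP, and the exponent is optimal under the Gap Exponential Time Hypothesis (Theorem 4.2).
* **$q>2$.** There is a constant $\rho_q>1$ such that every ratio above $\rho_q$ is attainable in polynomial time (Theorem 6.1). Every ratio below it is NP-hard for some class satisfying (A1)–(A3) (Theorem 6.2). We have $\rho_4=4/3$ and $\rho_q=\Theta(\sqrt q)$ (Theorem 5.1). Under the Small-Set Expansion Hypothesis, $4/3$ is the threshold for $q=4$ already on minimum cuts (Theorem 6.3).

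For $q<2$ we replace Katoh's scalar parameter by a measure and construct a small net of measures. The size of the net agrees with the entropy bound for convex hulls of Carl, Kyrezi and Pajor [3]. We need an explicit net that allows unbounded supports, and obtain it by Maurey-type random rounding. The oracle bound hides one vertex, as do lower bounds for radii of convex bodies [2]. For $q>2$ the objective is not quasiconcave, and $\rho_q$ measures this failure. One of our estimates of $\rho_q$ uses Lewis's position [11]. The idea of hiding an NP witness by list decoding is due to Dobzinski and Vondrák [5].

Related criteria have been studied before. Punnen and Aneja [16] showed that absolute deviation from the median can be minimized in polynomial time, whereas absolute deviation from the mean is NP-hard. Van Rossum et al. [18] minimize Gini's criterion by branching. The schemes of Katoh and Ibaraki [10] and Goyal and Ravi [6] concern quasiconcave functions of a fixed number of criteria. They do not cover (1), which has unbounded rank for $q<2$ and is not quasiconcave for $q>2$. Naor and Oleszkiewicz [14] prove moment inequalities related to, but different from, those of Section 5. We know of no earlier approximation scheme or threshold for $P_q$ under (A1)–(A3) with $q\ne2$.

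Section 2 introduces the parametric problem. Sections 3 and 4 treat $q<2$. Section 5 evaluates $\rho_q$, and Section 6 proves that it is the threshold.

## 2. Relationship between $P_q$ and $P(\gamma)$

Throughout, $q$ is a fixed positive rational and $0<\epsilon\le1$. Implied constants may depend on $q$, except in estimates of the growth of $\rho_q$.

Let $S^*$ be optimal, with value $D^*$. Applying (A2) and (A3) to each class of equal-cost elements finds a solution of value zero if one exists. We may therefore assume $D^*>0$, so that $D^*\ge p^{-2}$. It then suffices to evaluate $q$-th powers to absolute error $O(\epsilon/p^2)$, and we suppress this rounding.

All measures on $\mathbb R$ below have finite support, and $\delta_x$ is the unit mass at $x$. Put

$$B(\nu,\gamma)=\iint|x-y|^q\,d\nu(x)\,d\gamma(y),\qquad D(\nu)=B(\nu,\nu),\qquad \nu_S=\frac1p\sum_{j\in S}\delta_{c_j}.$$

Then $D(S)=D(\nu_S)$. Write $\nu^*=\nu_{S^*}$. For a signed measure $\gamma$ of total mass one, let $S(\gamma)$ solve

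$$P(\gamma):\quad \underset{S\in F}{\text{minimize}}\ \sum_{j\in S}\int|c_j-y|^q\,d\gamma(y).$$

This takes one call.

**Lemma 2.1** [19] If $q\le2$, then $B(\sigma,\sigma)\le0$ for every signed measure $\sigma$ of total mass zero. □

Thus, for $q\le2$, $\|\sigma\|=\sqrt{-B(\sigma,\sigma)}$ is a Euclidean seminorm on such measures, and $\|\delta_x-\delta_y\|^2=2|x-y|^q$.

**Lemma 2.2** If $q\le2$, then $D(S(\gamma))\le D^*+\|\nu^*-\gamma\|^2$.

*Proof.* For every $S$,

$$2B(\nu_S,\gamma)-B(\gamma,\gamma)=D(S)+\|\nu_S-\gamma\|^2.$$

The set $S(\gamma)$ minimizes the left side. Compare it with $S^*$. □

**Lemma 2.3** For every $q>0$, some $a\in\{c_j:j\in E\}$ satisfies $\int|x-a|^q\,d\nu^*\le D^*$. With $n$ calls one can find an integral power of two $L$ such that $D^*\le L^q=O(D^*)$.

*Proof.* The average of $\int|x-c_j|^q\,d\nu^*$ over $j\in S^*$ is $D^*$, which gives $a$. Since $|x-y|^q\le2^q(|x-a|^q+|y-a|^q)$, we have $D(S(\delta_a))\le2^{q+1}D^*$. Hence $\min_jD(S(\delta_{c_j}))$ determines $D^*$ within a constant factor. □

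Both of our procedures try every cost as $a$ and work with the *normalized costs* $x_j=(c_j-a)/L$, which are dyadic rationals. We analyze only the choice of $a$ given by Lemma 2.3. In normalized costs it satisfies

$$\int|x|^q\,d\nu^*\le1,\qquad D^*=\Omega(1). \tag{2}$$

## 3. An Approximation Scheme for $q<2$

In this section $q<2$, and $K=2^h$ for an integer $h\ge0$.

**Lemma 3.1** In time $2^{O(K)}$ one can list a set $N_K$ of signed measures of mass zero with the following property. If $\nu\ge0$ has mass at most one and is supported on dyadic rationals in $[0,1)$, then some $\sigma\in N_K$ satisfies

$$\|\nu-\nu(\mathbb R)\delta_0-\sigma\|^2=O(K^{-1-q}).$$

*Proof.* For $k\ge1$ and odd $i$ with $0<i<2^k$, put $v_{ki}=\delta_{i2^{-k}}-\delta_{(i-1)2^{-k}}$. Telescoping over the binary truncations of each point of the support gives a finite expansion

$$\nu-\nu(\mathbb R)\delta_0=\sum_{k,i}a_{ki}v_{ki},\qquad a_{ki}\ge0,\qquad\sum_ia_{ki}\le1 \ \text{ for each }k.$$

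Write $s=k-h$ and $M_k=K2^{-\lfloor sq/2\rfloor}$. Let $\beta_k=2^s$ for $s\le0$, and $\beta_k=s$ for $s>0$. Since $0<q<2$, there is a constant $C$ with $\sum_k\beta_kM_k\le CK$. Define

$$N_K=\Big\{\sum_{k,i}\frac{m_{ki}}{M_k}v_{ki}\ :\ m_{ki}\in\mathbb Z_{\ge0},\ \ \sum_{k,i}\beta_km_{ki}\le3CK\Big\}. \tag{3}$$

Round the numbers $M_ka_{ki}$ independently to adjacent integers $m_{ki}$, preserving expectations. The variance of $m_{ki}$ is at most $\min\{1,M_ka_{ki}\}$. By independence, the expected squared error is at most

$$\sum_k2\cdot2^{-kq}\min\Big\{\frac{2^k}{M_k^2},\frac1{M_k}\Big\}\le2K^{-1-q}\Big(\sum_{s\le0}2^s+\sum_{s>0}2^{-sq/2}\Big).$$

The expectation of $\sum\beta_km_{ki}$ is at most $CK$. By Markov's inequality, in some outcome both quantities are at most three times these bounds. This outcome gives $\sigma$.

Every vector $m$ admitted in (3) satisfies $\exp(3CK-\sum\beta_km_{ki})\ge1$. Summing this expression over all nonnegative integer vectors gives

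$$\ln|N_K|\le3CK+\sum_k2^k\ln\frac1{1-e^{-\beta_k}}=K\cdot O\Big(1+\sum_{s\le0}2^s(1+|s|)+\sum_{s>0}(2/e)^s\Big)=O(K).$$

Only levels with $s\le3CK$ can be used in (3). There are thus $2^{O(K)}$ coordinates, and backtracking lists $N_K$ in the stated time. □

**Lemma 3.2** In time $2^{O(K)}$ one can list a set $\Gamma_K$ of signed measures of mass one with the following property. For every probability measure $\nu$ on the dyadic rationals with $\int|x|^q\,d\nu\le1$, some $\gamma\in\Gamma_K$ satisfies $\|\nu-\gamma\|^2=O(K^{-1-q})$.

*Proof.* Split $\nu$ into two pieces of index $0$, on $[0,1)$ and $(-1,0)$, and two pieces of each index $r\ge1$, on $\pm[2^{r-1},2^r)$. A piece of index $r$ has mass at most $b_r=4\cdot2^{-\lfloor rq\rfloor}$. Put

$$K_r=K\,2^{-\lfloor rq/(2+2q)\rfloor}.$$

If $K_r\ge1$, divide the piece by $b_r$, dilate it by $\pm2^{-r}$, and apply Lemma 3.1 with $K_r$. After undoing the scaling, the error has seminorm

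$$O\big(b_r2^{rq/2}K_r^{-(1+q)/2}\big)=O\big(2^{-rq/4}K^{-(1+q)/2}\big). \tag{4}$$

If $K_r<1$, take $\sigma=0$ for this piece. The error is at most $\sqrt2\,b_r2^{rq/2}$, so (4) still holds.

Let $\Gamma_K$ consist of all sums of $\delta_0$ and one rescaled member of $N_{K_r}$ for each piece with $K_r\ge1$. Summing (4) over $r$ proves the error bound. The time bound follows from $\sum_rK_r=O(K)$. □

**Procedure SMALL**

*Input:* An instance of $P_q$ with $q<2$, and $\epsilon$.

*Output:* A set $S\in F$ with $D(S)\le(1+\epsilon)D^*$.

*Step 1.* Compute $L$. Let $K$ be the least power of two exceeding a sufficiently large constant times $\epsilon^{-1/(1+q)}$, and list $\Gamma_K$.

*Step 2.* For each cost $a$ and each $\gamma\in\Gamma_K$, solve $P(\gamma)$ with the normalized costs.

*Step 3.* Output the best set found.

**Theorem 3.1** Under (A1)–(A3), Procedure SMALL is correct and makes $n\,2^{O(\epsilon^{-1/(1+q)})}$ calls. Its running time is $2^{O(\epsilon^{-1/(1+q)})}$ times a polynomial in the input length.

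*Proof.* By (2) and Lemmas 2.2 and 3.2, some set found has value at most $D^*+O(K^{-1-q})\le(1+\epsilon)D^*$. There are at most $n+n|\Gamma_K|$ calls. □

## 4. Lower Bounds for $q<2$

We use a perturbation that the variance cannot detect. Let $A$ be the multiset $\{-3,1,1,1\}$. Then $A$ and $-A$ have the same sum and the same sum of squares.

For $x,y\in\{\pm1\}^m$ and an integer $R\ge12$, form a multiset of $p=8m$ costs from the clusters

$$(eR+x_eA)\cup(eR+y_eA),\qquad e=1,\dots,m. \tag{5}$$

Let $D(x,y)$ be its objective value, and let $\operatorname{agr}(x,y)=|\{e:x_e=y_e\}|$.

**Lemma 4.1** Let $q<2$. For every $\delta>0$ there are $R$ and $\xi>0$, independent of $m$, such that

$$\operatorname{agr}(x,y)\ge\operatorname{agr}(x',y')+\delta m\quad\Longrightarrow\quad D(x',y')>(1+\xi m^{-1-q})D(x,y).$$

*Proof.* Let $\alpha,\alpha'$ be the counting measures of $A$ and $-A$. Then

$$B(\alpha,\alpha)=B(\alpha',\alpha')=6\cdot4^q,\qquad B(\alpha,\alpha')=6^q+15\cdot2^q.$$

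The pairs inside a cluster contribute $4B(\alpha,\alpha)$ to $p^2D$ if $x_e=y_e$. Otherwise they contribute that amount plus

$$\kappa=2^{q+1}(3^q-6\cdot2^q+15).$$

The last factor vanishes at $q=2$ and $q=4$. It has no other zero, since its derivative has only one. It is positive at $q=0$, so $\kappa>0$ for $q<2$.

Two clusters whose indices differ by $d\ge1$ contribute $2\sum_{u,v}(dR+u-v)^q$, where $u,v$ run over their offsets and $|u-v|\le6$. Expand each term to second order in $u-v$. The sum of the Taylor polynomials is independent of $x,y$, by the choice of $A$. The remainder is $O((dR)^{q-3})$. Since $\sum_dd^{q-3}<\infty$,

$$p^2D(x,y)=T-\kappa\operatorname{agr}(x,y)+O(mR^{q-3}),$$

where $T$ is independent of $x,y$.

For a large constant $R$, the hypothesis therefore gives $p^2(D(x',y')-D(x,y))\ge\kappa\delta m/2$. Finally, $p^2D(x,y)\le64m^2(mR)^q$. □

**Theorem 4.1** Let $q<2$. Suppose a randomized algorithm accesses $F$ only through calls and attains relative error $\epsilon$ with probability at least $1/2$. Then, as $\epsilon\to0$, it needs $2^{\Omega(\epsilon^{-1/(1+q)})}$ calls in the worst case, even when $n=O(\epsilon^{-1/(1+q)})$.

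*Proof.* Take $\delta=1/4$ and $m=\lfloor(\xi/\epsilon)^{1/(1+q)}\rfloor$. For each of the $2m$ signs in (5), create two blocks of four elements, one for each value of the sign, with the corresponding costs. Let $S(x,y)$ be the union of the selected blocks. Define

$$F_0=\{S(x,y):\operatorname{agr}(x,y)\le3m/4\},\qquad F_z=F_0\cup\{S(z,z)\},$$

where $z$ is uniform in $\{\pm1\}^m$. By Lemma 4.1, $S(z,z)$ is the only acceptable output for $F_z$. Let calls break ties by a fixed order that favours $F_0$.

Fix a call, giving elements outside $E'$ infinite weight. Let $x^\circ$ select a lighter block for each sign $x_e$. Then $S(x^\circ,z)$ is no heavier than $S(z,z)$. Hence $F_z$ and $F_0$ give the same answer unless $\operatorname{agr}(x^\circ,z)>3m/4$. By Hoeffding's inequality this has probability at most $e^{-m/8}$.

Fix the random choices of the algorithm and compare its run on $F_z$ with its run on $F_0$. With $t$ calls, it succeeds with probability at most $te^{-m/8}+2^{-m}$. Thus $t=2^{\Omega(m)}$. □

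The Gap Exponential Time Hypothesis (Gap-ETH) [4, 12] concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some $\delta>0$, no $2^{o(N)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a $\delta$ fraction of the clauses.

**Theorem 4.2** Let $q<2$, and let $F$ be the set of perfect matchings of a bipartite graph. Then $P_q$ has no FPAS unless P = NP. Under Gap-ETH, it has no approximation scheme with running time $2^{o(\epsilon^{-1/(1+q)})}$ times a polynomial.

*Proof.* By [1, 15], there is $\delta>0$ for which the following task is NP-hard. Given a multigraph with $m$ edges and an integer $k$, distinguish maximum cut at least $k$ from maximum cut at most $k-\delta m$. The gap-preserving reduction from 3-SAT in [15] has linear size, so under Gap-ETH the task has no $2^{o(m)}$-time algorithm.

Number and orient the edges. For each vertex $u$ of degree $d>0$, create a separate cycle of length $8d$, and label its two perfect matchings by $z_u=\pm1$. The matching labelled $z_u$ carries the four costs $eR+z_uA$ for each edge $e$ leaving $u$, and the four costs $eR-z_uA$ for each edge $e$ entering $u$.

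A perfect matching of the union of these cycles has costs of the form (5), with $x_e=y_e$ exactly when $z$ cuts $e$. By Lemma 4.1, relative error $\xi m^{-1-q}$ yields a cut that falls short of the maximum by less than $\delta m$. Both assertions follow. □

## 5. Basic Properties of the Constant $\rho_q$

From now on $q>2$. Define

$$\rho_q=\sup\frac{\min_iD(\nu_i)}{D(\nu)}, \tag{6}$$

where the supremum is over finite mixtures $\nu=\sum_i\lambda_i\nu_i$ of probability measures, with $\lambda_i>0$, $\sum_i\lambda_i=1$ and $D(\nu)>0$. Quasiconcavity of $D$ would mean $\rho_q=1$. Put

$$a_q=\frac1\pi\int_0^\pi\sin^q\theta\,d\theta=\Theta(q^{-1/2}).$$

Let $\hat\nu$ be the measure on angles modulo $\pi$ that has mass $(1+x^2)^{q/2}\nu(\{x\})$ at $\arctan x$. The formula for $\tan\theta-\tan\phi$ gives

$$B(\nu,\gamma)=\iint|\sin(\theta-\phi)|^q\,d\hat\nu(\theta)\,d\hat\gamma(\phi). \tag{7}$$

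**Lemma 5.1** An equal mixture of two measures attains the ratio $2/(1+2^{1-q/2})$ in (6). Moreover, $\rho_q\ge1/(4a_q)$.

*Proof.* For $0<\theta<\pi/2$, let

$$\nu_\theta=\cos^q\theta\;\delta_{\tan\theta}+\sin^q\theta\;\delta_{-\cot\theta}.$$

Then $\hat\nu_\theta=\delta_\theta+\delta_{\theta-\pi/2}$ and $D(\nu_\theta)=2$. The measures $\nu_{\pi/8}$ and $\nu_{3\pi/8}$ have equal total mass. By (7), their average has $D=1+2^{1-q/2}$. Dividing by the common mass proves the first claim.

Each $\nu_\theta$ has mass at most one. Add the missing mass at $0$, which leaves $D\ge2$, and average over $N$ equally spaced values of $\theta$. As $N\to\infty$, the transform of the average tends weakly to twice the uniform distribution, plus an atom of mass at most one at $0$. By (7), the average has $D\le8a_q+o(1)$. □

**Lemma 5.2** If $2<q\le4$, then $\rho_q\le1/(2a_q)$.

*Proof.* Take a mixture as in (6), and minimize

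$$\int\big(t+(x-a)^2/t\big)^{q/2}\,d\nu(x)$$

over $a\in\mathbb R$ and $t>0$. Since $\nu$ has at least two atoms, the integral tends to infinity as $t\to0$, $t\to\infty$ or $|a|\to\infty$. The minimum is therefore attained. Affine changes of $x$ preserve the ratio in (6), so we may assume that it is attained at $(a,t)=(0,1)$. The vanishing of the two partial derivatives then says that

$$\int e^{2i\theta}\,d\hat\nu=0. \tag{8}$$

We use the classical absolutely convergent expansion

$$|\sin\theta|^q=f_0+2\sum_{k\ge1}f_k\cos2k\theta,\qquad f_0=a_q,\qquad f_{k+1}=\frac{k-q/2}{k+1+q/2}\,f_k.$$

For $2<q\le4$, the recurrence gives $f_k\ge0$ for all $k\ge2$. Let $G$ be the mass of $\hat\nu$. By (7) and (8),

$$D(\nu)=a_qG^2+2\sum_{k\ge2}f_k\Big|\int e^{2ik\theta}\,d\hat\nu\Big|^2\ge a_qG^2.$$

Some component $\hat\nu_j$ has mass at most $G$. Since $|\sin\theta|^q\le(1-\cos2\theta)/2$, it satisfies

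$$D(\nu_j)\le\frac12\Big(G^2-\Big|\int e^{2i\theta}\,d\hat\nu_j\Big|^2\Big)\le\frac{G^2}2.\qquad\square$$

**Lemma 5.3** For every $q>2$, $\rho_q\le4\lceil\pi\sqrt q/2\rceil$.

*Proof.* Take a mixture as in (6). Minimize $G=\int g\,d\nu$ over positive functions $g$ on the support of $\nu$, subject to

$$g(x)g(y)\ge|x-y|^q. \tag{9}$$

The sublevel sets are compact, so a minimizer exists. Some component satisfies $\int g\,d\nu_j\le G$, and hence $D(\nu_j)\le G^2$. It remains to bound $D(\nu)$ from below.

The constraints are linear in $\log g$. The Karush–Kuhn–Tucker conditions therefore give numbers $\mu_e\ge0$, indexed by the pairs $e=\{x,y\}$ tight in (9), such that

$$\nu(\{x\})g(x)=\sum_{e\ni x}\mu_e,\qquad\sum_e\mu_e=G/2.$$

Put $v_x=g(x)^{-1/q}(1,x)\in\mathbb R^2$. Then $|\det(v_x,v_y)|\le1$, with equality on tight pairs, and

$$D(\nu)=\sum_{e,f}\mu_e\mu_f\sum_{x\in e,\ y\in f}|\det(v_x,v_y)|^q. \tag{10}$$

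Apply a linear map of determinant $\pm1$ sending one tight pair to the two unit vectors. All coordinates of all the $v_x$ now lie in $[-1,1]$. The determinant of a tight pair is $\pm1$ and is a difference of two products in $[-1,1]$. These products cannot be both positive or both negative. So, up to order and signs, the vectors of a tight pair $e$ are

$$(a_e,b_e),\quad(-c_e,d_e),\qquad a_e,b_e,c_e,d_e\ge0,\quad a_ed_e+b_ec_e=1.$$

Write $a_ed_e=\cos^2t_e$ with $t_e\in[0,\pi/2]$. The Cauchy–Schwarz inequality gives

$$(a_ed_f+b_ec_f)(a_fd_e+b_fc_e)\ge\cos^2(t_e-t_f).$$

The two factors are two of the absolute determinants in the inner sum of (10). That sum is therefore at least $2\cos^q(t_e-t_f)$.

Divide $[0,\pi/2]$ into $N=\lceil\pi\sqrt q/2\rceil$ equal intervals. If $t_e,t_f$ lie in the same interval, then $2\cos^q(t_e-t_f)\ge2(1-1/(2q))^q\ge1$. Keeping only these terms in (10) and applying Cauchy–Schwarz again, we obtain $D(\nu)\ge(G/2)^2/N$. □

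Since $a_4=3/8$ and $a_3=4/(3\pi)$, the three lemmas give the following theorem.

**Theorem 5.1** For every $q>2$, $1<\rho_q<\infty$. Moreover,

$$\rho_4=\frac43,\qquad1.171<\rho_3<1.179,\qquad\rho_q=\Theta(\sqrt q).\qquad\square$$

## 6. The Approximation Threshold for $q>2$

Let $\operatorname{conv}F$ be the convex hull of the incidence vectors of $F$. By Grötschel, Lovász and Schrijver [7, Chapter 6], (A3) allows two operations in polynomial time. We can find a point of $\operatorname{conv}F$ satisfying given rational linear inequalities, if one exists. We can also express it as a convex combination of members of $F$.

**Procedure LARGE**

*Input:* An instance of $P_q$ with $q>2$, and $\epsilon$.

*Output:* A set $S\in F$ with $D(S)\le(\rho_q+\epsilon)D^*$.

*Step 1.* Compute $L$, and choose a sufficiently large integer $K=O(1/\epsilon)$. Perform Steps 2 and 3 for each cost $a$.

*Step 2.* For each $j$, compute an integer $k_j$ and a rational $w_j$ with

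$$|\arctan x_j-k_j/K|\le1/K,\qquad1\le w_j(1+x_j^2)^{-q/2}\le1+1/K.$$

For each of the $O(K)$ possible indices $k$, put $\ell_k(y)=p^{-1}\sum_{j:k_j=k}w_jy_j$.

*Step 3.* Consider each vector $b$ whose entries are multiples of $K^{-2}$ in $[0,\lceil2^{q/2+2}\rceil]$. Seek $y\in\operatorname{conv}F$ with $\ell_k(y)\le b_k$ for all $k$. If it exists, decompose it into members of $F$ and record them.

*Step 4.* Output the best recorded set.

**Theorem 6.1** Under (A1)–(A3), Procedure LARGE is correct. Its running time is $(2/\epsilon)^{O(1/\epsilon)}$ times a polynomial in the input length.

*Proof.* There are $K^{O(K)}$ vectors $b$, which gives the time bound.

Let $y^*$ be the incidence vector of $S^*$. By (2), $\sum_k\ell_k(y^*)\le2^{q/2+2}$. Thus the vector $b_k=\lceil K^2\ell_k(y^*)\rceil/K^2$ is tried, and a point $y$ is found for it. We have $\sum_kb_k=O(1)$ and $\sum_k(b_k-\ell_k(y^*))=O(1/K)$.

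Put $\nu_y=p^{-1}\sum_jy_j\delta_{x_j}$. The kernel in (7) is nonnegative, bounded and Lipschitz, so

$$D(\nu_y)\le\sum_{k,l}b_kb_l\Big|\sin\frac{k-l}K\Big|^q+O(1/K)\le D^*+O(1/K).$$

The measure $\nu_y$ is a mixture of the cost distributions of the sets in the decomposition of $y$. By (6), one of these sets has value at most $\rho_qD(\nu_y)$. The claim follows from $D^*=\Omega(1)$. □

For the converse we use list decoding.

**Lemma 6.1** [8] Let $r$ be prime, let $N$ distinct points of $\mathbb F_r^2$ be given, and let $t>\sqrt{dN}$. All polynomials of degree at most $d$ whose graphs contain at least $t$ of the points can be listed in time polynomial in $N$ and $r$. □

**Theorem 6.2** Let $q>2$ and $1\le\rho<\rho_q$. There is a class of families satisfying (A1)–(A3), with costs from a fixed finite set, on which approximating $P_q$ within ratio $\rho$ is NP-hard.

*Proof.* Fix a mixture $\nu=\sum_i\lambda_i\nu_i$ with $D(\nu_i)>\rho D(\nu)$ for all $i$. By perturbing and scaling, we may assume that the $\lambda_i$ are rational, and that the $\nu_i$ have rational masses and a common support $V\subset\mathbb Z$. Let $\eta>0$ be the smallest of these masses.

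Let a 3-CNF formula with $d$ variables be given. Choose $p=O(d)$ such that all $p\nu_i(v)$ and $p\nu(v)$ are integers and $\eta^2p>d|V|$. Choose a prime $r\in[p,2p]$, and put $E=\{1,\dots,p\}\times\mathbb F_r$. For each $v\in V$, give cost $v$ to all elements in $p\nu(v)$ of the rows $\{t\}\times\mathbb F_r$. Let $F$ consist of two kinds of sets:

(a) all $p$-element sets whose cost distribution is one of the $\nu_i$;

(b) the graphs $\{(t,f(t)):1\le t\le p\}$ of the polynomials $f$ of degree less than $d$ whose coefficient vector is a satisfying 0–1 assignment.

Sets of kind (b) have distribution $\nu$. Hence a solution within ratio $\rho$ is of kind (b) exactly when the formula is satisfiable. It remains to verify (A2) and (A3).

Let weights $w_j$ be given. There are at least $p$ elements of each cost $v$. Let $\Lambda_v$ consist of $p$ lightest ones, and let $\tau_v$ be the largest weight in $\Lambda_v$. For an element $j$ of cost $v$, put $u_j=\tau_v-w_j$. Then $u_j\ge0$ on $\Lambda=\bigcup_v\Lambda_v$, and $u_j\le0$ elsewhere. Let $U$ be the total, over all $v$, of the $\eta p$ largest values of $u_j$ in $\Lambda_v$.

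A lightest set with distribution $\nu_i$ is found by sorting. It takes between $\eta p$ and $p$ lightest elements of each cost, so its weight is at most $p\sum_v\nu_i(v)\tau_v-U$. Averaging with the coefficients $\lambda_i$, we see that the lightest set of kind (a) has weight at most

$$p\sum_v\nu(v)\tau_v-U. \tag{11}$$

A set $S$ of kind (b) with $|S\cap\Lambda|\le\eta p$ has $\sum_{j\in S}u_j\le U$. Its weight is at least (11), so it can be ignored.

Since $|\Lambda|=|V|p$ and $\eta p>\sqrt{d|V|p}$, Lemma 6.1 lists all polynomials whose graphs meet $\Lambda$ in more than $\eta p$ points. We test each of them against the formula. This finds a lightest member of $F$ in polynomial time. Giving sufficiently large weights to the elements outside $E'$ yields (A2) and (A3). □

The families in this proof are built for the purpose. We next give a bound for a standard family, the minimum-cardinality $s$–$t$ cuts of a directed multigraph. It satisfies (A1)–(A3), as one sees by adding a large constant to all weights and computing a minimum-weight cut.

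For a vertex set $U$ of an undirected multigraph, let $\operatorname{vol}(U)$ be its fraction of the total degree, and let $\operatorname{cut}(U)$ be the fraction of all edges that leave it. The next lemma is Theorem 3.5 of [17] with two parts, after rounding edge weights to multiplicities.

**Lemma 6.2** [17] Assume the Small-Set Expansion Hypothesis. For every small $\delta>0$ there is $\zeta>0$ such that it is NP-hard to distinguish the following cases.

(i) Some $U$ has $|\operatorname{vol}(U)-1/2|\le\delta$ and $\operatorname{cut}(U)\le\zeta$.

(ii) Every $U$ with $\delta\le\operatorname{vol}(U)\le1-\delta$ has $\operatorname{cut}(U)\ge\zeta/\delta^2$. □

**Theorem 6.3** Let $q>2$ and $1\le\rho<2/(1+2^{1-q/2})$. Under the Small-Set Expansion Hypothesis, it is NP-hard to approximate $P_q$ within ratio $\rho$ on minimum-cardinality $s$–$t$ cuts. For $q=4$, this covers every ratio below $4/3$.

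*Proof.* By Lemma 5.1, perturbation and scaling, there are $\nu_1,\nu_2$ with integer supports and rational masses such that $D(\nu_i)>\rho D(\nu)$ for $\nu=(\nu_1+\nu_2)/2$. Take an instance of Lemma 6.2 with $m$ edges. Let $N$ be a large constant divisible by the denominators of the masses, and put

$$\eta=1/(2N+1),\qquad H=\lceil(\delta/(\eta\zeta))^{1/q}\rceil.$$

For each vertex $u$, create $N\deg u$ arcs $s\to u$ with costs distributed as $\nu_1$, and equally many arcs $u\to t$ with costs distributed as $\nu_2$. For each edge $e=uv$, create a path $s\to a_e\to b_e\to t$ with costs $0,H,0$. Add connecting arcs of cost $0$ from $u$ and $v$ to $a_e$, and from $b_e$ to $u$ and $v$.

The source has $p=(2N+1)m$ outgoing arcs, and the non-connecting arcs form $p$ arc-disjoint $s$–$t$ paths. A minimum cut therefore contains one arc of each path and no connecting arc.

Let $U$ be the set of original vertices on the source side. If $e$ leaves $U$, the connecting arcs force $a_e\to b_e$ into the cut. Conversely, every $U$ arises from a minimum cut containing no other arcs $a_e\to b_e$. Thus the cost distribution of a minimum cut is

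$$(1-\eta)\big((1-\mu)\nu_1+\mu\nu_2\big)+\eta\big((1-z)\delta_0+z\delta_H\big),$$

where $\mu=\operatorname{vol}(U)$ and $z\ge\operatorname{cut}(U)$, with equality attainable. As $N\to\infty$, its objective value is

$$D\big((1-\mu)\nu_1+\mu\nu_2\big)+2\delta z/\zeta+o(1),$$

uniformly in $\mu,z\in[0,1]$.

In case (i), the optimum is at most $D(\nu)+O(\delta)+o(1)$. In case (ii), it is at least

$$\min\{(1-\delta)^2D(\nu_1),\ (1-\delta)^2D(\nu_2),\ 2/\delta\}-o(1).$$

Choosing $\delta$ small and then $N$ large makes the quotient of these bounds exceed $\rho$. □

## 7. Conclusion

Unless P = NP, the variance is the only criterion of the form (1) for which (A1)–(A3) guarantee an FPAS. Below $q=2$ the parametric method survives, but the optimal dependence of the number of calls on the accuracy is $2^{\Theta(\epsilon^{-1/(1+q)})}$. For Gini's mean difference this is $2^{\Theta(1/\sqrt\epsilon)}$. Above $q=2$ the approximation threshold equals the failure of quasiconcavity. Since $\rho_q^{1/q}\to1$, the loss in $D^{1/q}$ vanishes as $q\to\infty$, in agreement with the exact solvability of the range problem [13].

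We have a closed form for $\rho_q$ only at $q=4$. We also leave open whether its full value is the threshold for a standard family, such as minimum cuts, assuming only P ≠ NP.
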